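\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{An Elementary Proof that Nonlinear Couplings Can Be Learned from a Single Sample Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Amini, Sun, and Motee on least-squares learning of the coupling function of a stochastic network from one trajectory. We give a short, self-contained proof in which every tail bound comes from Markov's inequality applied to a product with mean one. It needs no imported ergodicity criterion, no Bernstein inequality for Markov chains, and no estimate of an asymptotic variance. The logarithmic factor and the coercivity constant also disappear from the required trajectory length. The printed statement needs two corrections, one to a constant and one to the set on which coercivity is imposed. An example shows that neither can be omitted.
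\end{abstract}

\section{Introduction}

In many models of flocking, consensus, and formation control, one scalar function of the distance between two agents determines the dynamics of the whole network. Identifying the network then amounts to learning this function. Lu, Zhong, Tang, and Maggioni \cite{lzt} showed that, under a coercivity condition, least squares does so from many independent trajectories. Amini, Sun, and Motee \cite{asm} showed that one long trajectory is enough when the network is contractive and driven by bounded noise. Their main result, \cite[Theorem 3]{asm}, is the subject of this paper.

The difficulty is to control dependent samples well enough to reach squared error $\epsilon$ with about $1/\epsilon$ samples per unit of metric entropy, instead of $1/\epsilon^2$. The proof in \cite{asm} imports a criterion for geometric ergodicity \cite{kristensen}, a Bernstein inequality for geometrically ergodic chains \cite{lemanczyk}, and a bound on asymptotic variances \cite{roberts}. The last is quoted for reversible chains, although the network is not shown to be reversible. These results are then inserted into a ratio argument in the manner of \cite{cuckerzhou}.

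Other routes to such rates are known. The closest to ours is that of Ziemann and Tu \cite{zt}, who assume that the true function lies in the hypothesis space. They combine an offset inequality for least squares \cite{lrs} with a one-sided comparison of empirical and expected norms \cite{mendelson}, and they obtain the comparison from Samson's concentration theorem \cite{samson}. Convex classes that miss the true function are treated in \cite{ztpm}, for stationary data, by blocking and chaining. Suitable tail bounds for Markov chains have also been proved by spectral and other $L^2$ operator methods \cite{cllm,paulin,huangli,zhu}.

Our contributions are twofold. First, we prove the theorem of \cite{asm} without quoting any of these results, and with a weaker requirement on the trajectory length; see Theorem \ref{thm.main} and Corollary \ref{cor.source}. We borrow the outline of \cite{zt}, in which only \emph{nonnegative} functions of the state are averaged, and only up to a constant factor. For such functions the whole concentration step reduces to one displayed inequality; see Lemma \ref{lem.average}. It comes from inserting a shifted solution of the Poisson equation into the martingale of Donsker and Varadhan \cite{dv} (see also \cite{cerf}). Both ingredients are classical. In particular, the Poisson equation is used for concentration, through an additive martingale, in \cite{glynn,kvr}. Inequalities of the type of Lemma \ref{lem.average} are also known \cite{samson,cllm}, and what we offer is the short derivation. Second, we show that the statement printed in \cite{asm} is false without two corrections, which our version includes; see Remark \ref{rem.corrections} and Proposition \ref{prop.example}.

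\vspace{0.1cm}
\noindent{\it Mathematical Notations:}
The Euclidean norm is $\|\cdot\|$, and $[x;y]$ stacks two column vectors. For a bounded function, $\osc f=\sup f-\inf f$. Since point values are needed, $L^\infty([0,R])$ means the bounded Borel functions with the supremum norm $\|\cdot\|_\infty$. The least number of balls of radius $l$ in this norm that cover $\Hf$ is $\mathcal N(\Hf,l)$.

\section{Problem Statement}

Consider $n\ge2$ agents with states $x^i\in\R^d$ and coupling weights $k_{ij}\ge0$. For $x=[x^1;\dots;x^n]$ and a function $\psi$, put $r^{ij}=\|x^j-x^i\|$ and
\[
\big(F_\psi(x)\big)_i=\sum_{j=1}^n k_{ij}\,\psi(r^{ij})\,(x^j-x^i).
\]
Note that $F_\psi$ is linear in $\psi$. The network with coupling function $\phi$ and sampling time $h>0$ evolves by
\begin{equation}\label{eq.dyn}
x_{t+1}=x_t+hF_\phi(x_t)+hw_t=(I-hL_{x_t})x_t+hw_t,
\end{equation}
where $L_x$ is the Laplacian with weights $k_{ij}\phi(r^{ij})$, $w_t$ is noise, and $\|x_0\|\le R_0$. Let $N_e$ be the number of edges of the underlying graph. We absorb this normalization by writing
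\[
\langle u,v\rangle=u^Tv/N_e,\qquad |v|^2=\langle v,v\rangle\qquad(u,v\in\R^{nd}).
\]
The empirical estimator $\hat\phi_T$ is any minimizer, over a hypothesis space $\Hf$, of
\begin{equation}\label{eq.error}
\tE_T(\psi)=\frac1T\sum_{t=1}^T\Big|\frac{x_{t+1}-x_t}{h}-F_\psi(x_t)\Big|^2
=\frac1T\sum_{t=1}^T\big|F_{\phi-\psi}(x_t)+w_t\big|^2 .
\end{equation}
The {\it problem} is to bound the distance from $\hat\phi_T$ to $\phi$ in terms of $T$ and the distance from $\phi$ to $\Hf$. We assume neither that $\phi\in\Hf$ nor that the trajectory is stationary.

\section{Properties of the Dynamical Network}

The following hypotheses, collected from \cite[Sections II--IV]{asm}, are in force throughout.

\begin{asm}\label{asm.graph}
The function $\phi$ is positive, bounded, and continuous. The weights are symmetric and define a simple connected graph.
\end{asm}

We write $K=\max k_{ij}$. The smallest positive eigenvalue and the largest eigenvalue of the $n\times n$ Laplacian with weights $k_{ij}$ are denoted by $\lambda_2$ and $\lambda_n$.

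\begin{asm}\label{asm.noise}
The noise vectors $w_t^i$ are i.i.d., centered, and independent of $x_0$. The vector $w_t=[w^1_t;\dots;w^n_t]$ has a lower semicontinuous density, and $\|w_t\|\le\omega$.
\end{asm}

Let $\Delta=\{[u;\dots;u]:u\in\R^d\}$. Each $F_\psi$ takes values in $\Delta^\perp$ and is invariant under translations along $\Delta$. Projecting $x_t$ and $w_t$ onto $\Delta^\perp$ therefore preserves \eqref{eq.dyn} and changes \eqref{eq.error} by a term that does not depend on $\psi$. From now on, $x_t$ and $w_t$ denote these projections. Let $\Xs\subset\Delta^\perp$ be the closure of the set of reachable states.

\begin{asm}\label{asm.contract}
The dynamics is uniformly contractive: there is $\zeta<1$ such that, for all $x\in\Xs$, the matrix $I-hL_x$ has norm at most $\zeta$ on $\Delta^\perp$.
\end{asm}

Thus $\|x_{t+1}\|\le\zeta\|x_t\|+h\omega$. By induction, every $x\in\Xs$ satisfies $\|x\|\le R/2$, and hence $r^{ij}\le R$, where
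\begin{equation}\label{eq.R}
R=2\Big(R_0+\frac{h\omega}{1-\zeta}\Big).
\end{equation}

\section{Uniform Ergodicity of the Network}

Let $P$ be the transition kernel of \eqref{eq.dyn} on $\Xs$, so that $Pf(x)=\E[f(x_{t+1})\mid x_t=x]$. Since $\Xs$ is bounded, a fixed number of steps with small noise brings any state near the origin. This allows us to use Doeblin's classical argument.

\begin{thm}\label{thm.ergodic}
The set $\Xs$ contains the origin, and $P$ has a unique invariant probability measure $\pi$. There are an integer $m\ge1$ and $\beta\in(0,1)$ such that, for every bounded Borel function $f$ on $\Xs$ and every $t\ge0$,
\begin{equation}\label{eq.osc}
\sup_{\Xs}\big|P^tf-\E_\pi[f]\big|\le\osc(P^tf)\le(1-\beta)^{\lfloor t/m\rfloor}\osc f .
\end{equation}
\end{thm}

The rate of ergodicity enters our bounds only through the constant
\[
\Gamma=\sum_{t\ge0}(1-\beta)^{\lfloor t/m\rfloor}=m/\beta\ge1 .
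\]
The next lemma compares the time average $\E_T[f]=\frac1T\sum_{t=1}^Tf(x_t)$ with the stationary mean. It is the main simplification.

\begin{lem}\label{lem.average}
Let $B,s>0$, and let $f:\Xs\to[0,B]$ be a Borel function. Each of the inequalities
\[
\E_T[f]\le\tfrac54\,\E_\pi[f]+s,\qquad\qquad \E_\pi[f]\le\tfrac54\,\E_T[f]+s
\]
fails with probability at most $\frac54\exp\big(-Ts/(5\Gamma B)\big)$.
\end{lem}

\section{Convergence of Learning}

As in \cite{asm}, let $\rho$ be $1/N_e$ times the sum, over ordered pairs $(i,j)$ of neighbors, of the laws of $r^{ij}$ under $\pi$. We use three seminorms,
\[
\|\psi\|_\rho^2=\int_0^R\psi(r)^2r^2\,\rho(dr),\qquad
\|\psi\|_\pi^2=\E_\pi\big[|F_\psi|^2\big],\qquad
\|\psi\|_T^2=\E_T\big[|F_\psi|^2\big].
\]
The first is the $L^{2,*}_\rho$ norm of \cite{asm}. The following estimates express our constants in terms of $K$ and $R$.

\begin{lem}\label{lem.bounds}
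Put $\Lambda(x)=\lambda_n|x|$. For all $x\in\Xs$ and $\psi\in L^\infty([0,R])$,
\begin{gather}
|F_\psi(x)|\le\Lambda(x)\|\psi\|_\infty,\qquad \|\psi\|_\pi^2\le\tfrac12\lambda_nK\|\psi\|_\rho^2,\label{eq.F}\\
\Lambda(x)^2\le nK^2R^2,\qquad \E_\pi[\Lambda^2]\le K^2R^2,\qquad |w_t|\le KR\|\phi\|_\infty.\label{eq.sizes}
\end{gather}
\end{lem}

\subsection{Convergence of the Empirical Estimator}

\begin{asm}\label{asm.coercive}
The hypothesis space $\Hf\subset L^\infty([0,R])$ is compact, convex, and coercive, that is,
\[
c_\Hf:=\inf\big\{\|g\|_\pi^2/\|g\|_\rho^2\;:\;g\in\Hf-\Hf,\ \|g\|_\rho>0\big\}\in(0,\infty).
\]
\end{asm}

Let $S_\Hf=\sup_{\psi\in\Hf}\|\psi\|_\infty$, and fix any $S\ge S_\Hf+\|\phi\|_\infty$. The constant $S$ of \cite{asm} is one such choice.

\begin{thm}\label{thm.main}
Suppose that Assumptions \ref{asm.graph}--\ref{asm.coercive} hold. Let $\epsilon>0$, $\delta\in(0,1)$, and $T$ satisfy
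\begin{equation}\label{eq.length}
4\,\mathcal N\Big(\Hf,\frac{\epsilon}{24K^2R^2S}\Big)\le\delta\exp\Big\{\frac{T\epsilon}{200\,n\Gamma K^2R^2S^2}\Big\}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq.main}
\|\hat\phi_T-\phi\|_\rho^2\le2\Big(1+\frac{\lambda_nK}{c_\Hf}\Big)\inf_{\psi\in\Hf}\|\psi-\phi\|_\rho^2+\frac{2\epsilon}{c_\Hf}.
\end{equation}
\end{thm}

Condition \eqref{eq.length} contains neither $\log T$ nor $c_\Hf$. It is implied by the condition of \cite[Theorem 3]{asm}, which is \eqref{eq.source} below.

\subsection{Relation to the Original Statement}

\begin{cor}\label{cor.source}
There are positive constants $C,c_{\mathcal M},\tau$, depending only on the network, such that \eqref{eq.main} holds with probability at least $1-\delta$ whenever $\Hf$ satisfies Assumption \ref{asm.coercive} and
\begin{equation}\label{eq.source}
C\,\mathcal N\Big(\Hf,\frac{\epsilon}{24K^2R^2S}\Big)\le\delta\exp\Bigg\{\frac{T\epsilon}{96K^2S^2R^2\big(128c_{\mathcal M}K^2/c_\Hf+\tau\log T\big)}\Bigg\}.
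\end{equation}
\end{cor}

\begin{rem}\label{rem.corrections}
Corollary \ref{cor.source} is \cite[Theorem 3]{asm} with two corrections.

(a) In \cite{asm}, the infimum defining $c_\Hf$ is written over $\Hf$, but the proof applies it to differences of elements of $\Hf$. We take it over $\Hf-\Hf$. The two definitions agree when $\Hf=-\Hf$, for example for a centered ball in a linear space.

(b) The factor in front of the infimum in \eqref{eq.main} is printed in \cite{asm} as $4(1+K/c_\Hf)$. Ours is smaller whenever $\lambda_n\le2$, and so whenever $\sum_jk_{ij}\le1$ for all $i$. Every network can be brought to this form, without changing \eqref{eq.dyn}, by moving a constant factor from the weights into $\phi$ and $\Hf$. Without such a normalization the printed factor can be too small.
\end{rem}

\begin{Prop}\label{prop.example}
Corollary \ref{cor.source} becomes false if either correction in Remark \ref{rem.corrections} is omitted, or if both are.
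\end{Prop}

\section{Conclusions}

Learning a coupling function from one trajectory requires only that time averages of nonnegative functions be comparable to their stationary means. For a contractive network with bounded noise, this follows from the Poisson equation and Markov's inequality. The argument loses a factor $5/4$ three times, and the original error bound has room for this because $(5/4)^3<2$. We have not tried to optimize the network constant $n\Gamma$.

\section*{Appendix A. Proofs}

\begin{proof}[Proof of Theorem \ref{thm.ergodic}]
By lower semicontinuity, the density of the unprojected noise has a positive lower bound on some open set. Hence so does the density of one agent's noise, say near $u\in\R^d$. The agents' noises are i.i.d., so their joint density has a positive lower bound almost everywhere near $[u;\dots;u]\in\Delta$. Integrating along $\Delta$, we find $a,\eta>0$ such that the projected vector $hw_t$ has density at least $a$ on $\{y\in\Delta^\perp:\|y\|\le2\eta\}$.

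Choose $m\ge2$ with $\zeta^{m-1}R\le\eta$. The event that $\|hw_t\|\le(1-\zeta)\eta/2$ for all $t\le m-2$ has a positive probability that does not depend on the initial state. On this event, $\|x_{m-1}\|\le\zeta^{m-1}R/2+\eta/2\le\eta$. Then $x_m$ is $hw_{m-1}$ plus a vector of norm at most $\eta$, so its conditional density is at least $a$ on $\{\|y\|\le\eta\}$. If $\nu$ is the uniform distribution on this ball, it follows that
\[
P^m(x,\cdot)=\beta\nu+(1-\beta)Q(x,\cdot),\qquad x\in\Xs,
\]
for some $\beta\in(0,1)$ and some Markov kernel $Q$. In particular, the closed set $\Xs$ contains the origin.

Thus $P^m$ contracts both total variation distances and oscillations by the factor $1-\beta$. It has a unique fixed probability measure $\pi$, and $\pi P=\pi$ because $\pi P$ is also fixed. Finally, \eqref{eq.osc} holds because $P$ does not increase oscillations and $\E_\pi[P^tf]=\E_\pi[f]$.
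\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.average}]
Put $\mu=\E_\pi[f]$. By \eqref{eq.osc}, the series $u=\sum_{t\ge0}(P^tf-\mu)$ converges uniformly, $u-Pu=f-\mu$, and $\osc u\le\Gamma B$. Fix a sign, and add a constant to $\pm u/(\Gamma B)$ to obtain a function $V$ with
\[
4\le V\le5,\qquad V-PV=\pm\frac{f-\mu}{\Gamma B}.
\]
Applying $e^{1-y}\le1/y$ to $y=PV(x_t)/V(x_t)>0$ gives
\begin{equation}\label{eq.key}
\exp\Big\{\pm\frac{T}{\Gamma B}\,\E_T\Big[\frac{f-\mu}{V}\Big]\Big\}
\le\prod_{t=1}^T\frac{V(x_t)}{PV(x_t)}
\le\frac54\prod_{t=1}^T\frac{V(x_{t+1})}{PV(x_t)} .
\end{equation}
The last product has mean one, because each factor has conditional mean one given the past. By Markov's inequality, $\pm\E_T[(f-\mu)/V]\le s/5$ except with probability $\frac54\exp(-Ts/(5\Gamma B))$. Since $f,\mu\ge0$ and $4\le V\le5$, the two signs give
\[
\frac{\E_T[f]}5-\frac\mu4\le\frac s5\qquad\text{and}\qquad\frac\mu5-\frac{\E_T[f]}4\le\frac s5,
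\]
respectively.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.bounds}]
For $y\in\R^{nd}$ we have $y^TF_\psi(x)=-\sum_{i<j}k_{ij}\psi(r^{ij})(y^j-y^i)^T(x^j-x^i)$ and $\sum_{i<j}k_{ij}\|y^j-y^i\|^2\le\lambda_n\|y\|^2$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq.CS}
\|F_\psi(x)\|^2\le\lambda_n\sum_{i<j}k_{ij}\,\psi(r^{ij})^2(r^{ij})^2,
\end{equation}
which gives both parts of \eqref{eq.F}.

Comparison with the complete graph gives $\lambda_n\le nK$. As $N_e\ge n/2$, the first bound in \eqref{eq.sizes} follows. The trace of the Laplacian gives $(n-1)\lambda_2\le2KN_e$, so $\lambda_2^2\le\lambda_2\lambda_n\le4K^2N_e$. Assumption \ref{asm.contract} at $x=0$ gives $1-\zeta\le h\phi(0)\lambda_2$ and $h\phi(0)\lambda_n\le1+\zeta$. Since the noise is centered, stationarity gives $\E_\pi\|x\|^2\le\zeta^2\E_\pi\|x\|^2+h^2\omega^2$. With $h\omega\le(1-\zeta)R/2$ from \eqref{eq.R}, we obtain
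\[
\E_\pi\|x\|^2\le\frac{R^2}4\cdot\frac{1-\zeta}{1+\zeta}\le\frac{R^2\lambda_2}{4\lambda_n}\le\frac{K^2R^2N_e}{\lambda_n^2},
\qquad
\omega\le\frac{\phi(0)\lambda_2R}{2}\le\phi(0)KR\sqrt{N_e}.
\]
These are the other two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
By compactness, some $\psi_*\in\Hf$ attains the infimum in \eqref{eq.main}. Put $b=\phi-\psi_*$ and $\hat g=\hat\phi_T-\psi_*$. It suffices to show that, with probability at least $1-\delta$,
\begin{equation}\label{eq.goal}
\|\hat g\|_\pi^2\le2\|b\|_\pi^2+\epsilon .
\end{equation}
Indeed, coercivity gives $\|\hat\phi_T-\phi\|_\rho^2\le2\|b\|_\rho^2+2\|\hat g\|_\pi^2/c_\Hf$, and \eqref{eq.F} gives $2\|b\|_\pi^2\le\lambda_nK\|b\|_\rho^2$. Since $\|\hat g\|_\pi\le2KRS$ by Lemma \ref{lem.bounds}, we may assume that $\epsilon\le4K^2R^2S^2$. Write
\[
M=nK^2R^2S^2,\qquad l=\frac{\epsilon}{24K^2R^2S}\le\frac S6,\qquad W(g)=\frac2T\sum_{t=1}^T\langle F_g(x_t),w_t\rangle .
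\]

\emph{Step 1: optimality.} As $\Hf$ is convex, $\theta\mapsto\tE_T(\psi_*+\theta\hat g)$ attains its minimum over $[0,1]$ at $\theta=1$. Its derivative there is nonpositive, which by \eqref{eq.error} means that $2\|\hat g\|_T^2-W(\hat g)\le2\E_T[\langle F_{\hat g},F_b\rangle]$. The right side is at most $\|\hat g\|_T^2+\|b\|_T^2$, so
\begin{equation}\label{eq.basic}
\|\hat g\|_T^2-W(\hat g)\le\|b\|_T^2 .
\end{equation}

\emph{Step 2: covering.} Cover $\Hf$ by $N=\mathcal N(\Hf,l)$ balls of radius $l$, truncate their centers to $[-S_\Hf,S_\Hf]$, and subtract $\psi_*$. This gives a deterministic set $\mathcal D$ of at most $N$ functions, each bounded by $2S_\Hf$. Some $g\in\mathcal D$ satisfies $\|g-\hat g\|_\infty\le l$. For that $g$, Lemma \ref{lem.bounds} gives, everywhere on $\Xs$ and for every $t$,
\begin{equation}\label{eq.round}
\Big||F_g|^2-|F_{\hat g}|^2\Big|+2\big|\langle F_{g-\hat g},w_t\rangle\big|\le\xi:=l\,\big(4S_\Hf\Lambda^2+2KR\|\phi\|_\infty\Lambda\big).
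\end{equation}
The function $\xi$ is deterministic. By \eqref{eq.sizes}, it satisfies $\E_\pi[\xi]\le4lSK^2R^2=\epsilon/6$ and $0\le\xi\le4lSnK^2R^2\le M$.

\emph{Step 3: three inequalities.} We claim that, with probability at least $1-\delta$, the following hold for all $g\in\mathcal D$:
\begin{align}
\E_T\big[|F_b|^2+\xi\big]&\le\tfrac54\big(\|b\|_\pi^2+\tfrac\epsilon6\big)+\tfrac\epsilon{10},\label{eq.one}\\
\|g\|_\pi^2&\le\tfrac54\|g\|_T^2+\tfrac\epsilon{10},\label{eq.two}\\
W(g)&\le\tfrac15\|g\|_T^2+\tfrac\epsilon{10}.\label{eq.three}
\end{align}
Put $z=T\epsilon/(200\Gamma M)$ and fix $g\in\mathcal D$. The functions $|F_b|^2+\xi$ and $|F_g|^2$ take values in $[0,4M]$. By Lemma \ref{lem.average}, each of \eqref{eq.one} and \eqref{eq.two} fails with probability at most $\frac54e^{-z}$.

For \eqref{eq.three}, let $y_t=\langle F_g(x_t),w_t\rangle/(10M)$. Since $|w_t|^2\le M$, we have $y_t^2\le|F_g(x_t)|^2/(100M)\le1/25$, and hence $e^{y_t-y_t^2}\le1+y_t$. The product $\prod_{t=1}^T(1+y_t)$ has mean one, because $w_t$ is centered and independent of the past. By Markov's inequality, $\sum_ty_t\le\sum_ty_t^2+z$ except with probability $e^{-z}$. Multiplying by $20M/T$ and using $\Gamma\ge1$ gives \eqref{eq.three}.

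The total failure probability is at most $(\frac54+\frac54N+N)e^{-z}\le4Ne^{-z}$, which is at most $\delta$ by \eqref{eq.length}.

\emph{Step 4: conclusion.} On the event of Step 3, take $g$ as in \eqref{eq.round}. By \eqref{eq.three}, then \eqref{eq.round} and \eqref{eq.basic}, and then \eqref{eq.one},
\[
\tfrac45\|g\|_T^2-\tfrac\epsilon{10}\le\|g\|_T^2-W(g)\le\E_T\big[|F_b|^2+\xi\big]\le\tfrac54\big(\|b\|_\pi^2+\tfrac\epsilon6\big)+\tfrac\epsilon{10}.
\]
Combining this with \eqref{eq.round} and \eqref{eq.two}, we get
\[
\|\hat g\|_\pi^2\le\tfrac54\|g\|_T^2+\tfrac\epsilon{10}+\tfrac\epsilon6
\le\big(\tfrac54\big)^3\big(\|b\|_\pi^2+\tfrac\epsilon6\big)+\big(\tfrac5{16}+\tfrac1{10}+\tfrac16\big)\epsilon
\le2\|b\|_\pi^2+\epsilon,
\]
which is \eqref{eq.goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.source}]
By \eqref{eq.F}, $c_\Hf\le\lambda_nK/2\le nK^2$. With $C=4$, $c_{\mathcal M}=n^2\Gamma$, and any $\tau\ge0$, condition \eqref{eq.source} therefore implies \eqref{eq.length}.
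\end{proof}

\section*{Appendix B. Necessity of the Corrections}

This appendix is not used in the proofs above.

\begin{proof}[Proof of Proposition \ref{prop.example}]
Take $d=1$, $n=101$, $\phi\equiv1$, $x_0=0$, and let each agent's noise be uniform on $(-1,1)$. Join the first $100$ agents to one another with weight $1$, and join each of them to the last agent with a small weight $\kappa>0$. Then $K=1$, and the nonzero Laplacian eigenvalues are $\lambda_2=101\kappa$, once, and $\lambda_n=100+\kappa$, $99$ times. With $h=1/\lambda_n$, Assumptions \ref{asm.graph}--\ref{asm.contract} hold with $\zeta=1-101\kappa h$.

For $i,j\le100$ we have $x^i_{t+1}-x^j_{t+1}=h(w_t^i-w_t^j)$. Under $\pi$, these distances are therefore at most $2h$ and have mean square $2h^2/3$. The $99$ fast modes have stationary variance $h^2/3$, and the slow mode has variance $h^2/(3(1-\zeta^2))$. Hence $N_e\|\phi\|_\pi^2\ge33$, and $\|\phi\|_\rho^2=2n\E_\pi\|x\|^2/N_e$ is of exact order $1/\kappa$ as $\kappa\to0$.

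Write $\phi=p+q$, where $p$ and $q$ are the indicators of $[0,2h]$ and $(2h,R]$. Then
\[
N_e\|p\|_\rho^2\le9900\cdot\tfrac23h^2+200\cdot4h^2\le0.74,
\]
so $\|q\|_\rho>0$ for small $\kappa$. Only the weak edges contribute to $F_q$. Applying \eqref{eq.CS} to the star that they form gives $\|q\|_\pi^2\le51\kappa^2\|q\|_\rho^2=O(\kappa)$. For small $\kappa$, it follows that $N_e\|p\|_\pi^2\ge30$, and so $\|p\|_\pi^2\ge40\|p\|_\rho^2$.

Both seminorms are norms on the span of $p$ and $q$. Indeed, $\pi\ge\beta\nu$ charges the nonzero states near the origin, where $F_q=0\ne F_p$, while $x^TF_q(x)<0$ whenever some distance exceeds $2h$. Choose a basis $e_1,e_2$ of this plane that is orthonormal for $\|\cdot\|_\rho$ and orthogonal for $\|\cdot\|_\pi$. Put $a_i=\|e_i\|_\pi$, ordered so that $a_1\ge a_2$. By the preceding estimates,
\[
a_1^2\ge40,\qquad 0<a_2^2\le51\kappa^2 .
\]
For $\theta>0$, let $\Hf$ be the segment with endpoints $\phi+\theta e_1/a_1$ and $\phi+\theta e_2/a_2$. We choose the sign of $e_1$ so that $S_\Hf\ge\|\phi\|_\infty$, as \cite{asm} also requires.

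The point of $\Hf$ nearest to $\phi$ in $\|\cdot\|_\pi$ is the midpoint $\hat\phi$. Up to an additive constant, $\tE_T(\psi)$ equals $\|\psi-\phi\|_T^2-W(\psi-\phi)$, which is a quadratic polynomial along the segment. Its coefficients converge in probability to those of $\|\psi-\phi\|_\pi^2$, by \eqref{eq.osc} and the orthogonality of the terms of $W$. Thus $\hat\phi_T\to\hat\phi$ in probability. On the other hand,
\[
\|\hat\phi-\phi\|_\rho^2\ge\frac{\theta^2}{4a_2^2},\qquad \inf_{\psi\in\Hf}\|\psi-\phi\|_\rho^2\le\frac{\theta^2}{a_1^2}.
\]
Whatever the constants and $\epsilon$, condition \eqref{eq.source} holds for all large $T$. So a bound of the form \eqref{eq.main} can hold for all $\epsilon>0$ only if the factor in front of the infimum is at least $10/a_2^2$.

If $c_\Hf$ is defined over $\Hf-\Hf$, then $c_\Hf\ge a_2^2$, and $4(1+K/c_\Hf)\le4+4/a_2^2<10/a_2^2$ for small $\kappa$. Hence correction (b) cannot be omitted.

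If $c_\Hf$ is defined over $\Hf$, then as $\theta\to0$ it tends to $\|\phi\|_\pi^2/\|\phi\|_\rho^2$, which is at least a constant multiple of $\kappa$. For small $\theta$, both $4(1+K/c_\Hf)$ and $2(1+\lambda_nK/c_\Hf)$ are then $O(1/\kappa)$, whereas $10/a_2^2\ge1/(6\kappa^2)$. Hence correction (a) cannot be omitted, with or without (b).
\end{proof}

\end{document}
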